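# Identification and Estimation of the Distribution of Episodically Consumed Foods with Two Nonparametric Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard model for an episodically consumed food has two correlated normal random effects, one for how much a person eats and one for how often. We remove normality and keep both effects. The logit of the consumption probability is $b(X)+V$, where $X$ governs the amount, $V$ is independent of $X$, and both distributions are unknown.

Suppose that $b(x)=\beta x$ with $\beta\ne0$, that the support of $X$ has an accumulation point, and that the errors are additive on a known scale and symmetric, with a nonvanishing characteristic function. Then two recalls identify the distribution of usual intake, provided that the proportion of never-consumers is known or $E(e^{-V})<\infty$. In the second case they identify that proportion too. With three recalls and $X$ supported on an interval, $b$ can be any nonconstant continuous function, the errors can come from any complete family, and no moment condition is needed. When $b$ is constant, no number of recalls suffices in general.

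For errors on the log scale, $\beta>0$, and tail conditions on $X$, $V$ and the errors, we also study minimax rates. They are logarithmic, with exact order determined, when the density of $X$ has finite smoothness. For ordinary smooth errors the rate becomes $n^{-1/2+o(1)}$ if that density is analytic in a wide enough strip and $V$ has lighter than normal tails.

**Some Key Words:** Deconvolution; Excess zeros; Identifiability; Measurement error; Minimax rates; Never-consumers.

**Short title:** Usual Intake with Two Nonparametric Random Effects

## 1 Introduction

National dietary surveys typically collect two 24-hour recalls per participant, and are used to estimate the distribution of long-term average, or usual, intake. For foods such as fish, whole grains or alcohol, many recalls are zero. Usual intake is then the product of two unobserved quantities: the probability of eating the food on a given day, and the mean amount on the days when it is eaten.

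The standard tool is the National Cancer Institute (NCI) method (Tooze et al., 2006, 2010; Kipnis et al., 2009). It gives each of the two quantities its own random effect and takes the pair to be bivariate normal. Keogh and White (2011) and Bhadra et al. (2024) added a class of people who never eat the food, again in parametric models.

Work that relaxes normality has done so with a single random effect. Camirand Lemyre et al. (2022) left the distributions of the amount effect $X$ and of the errors unspecified, and took the consumption probability to be $H(\beta_0+\beta_1X)$ for a known $H$. Sarkar et al. (2021) and Camirand Lemyre et al. (2025) let that probability be an unknown function of one latent variable. In such models two people with the same latent amount must eat the food equally often.

There is an evident obstacle to restoring the second effect. A series of $J$ binary responses determines only $J$ moments of the distribution of a success probability. For this reason, even the size of the unseen class is not identified in capture–recapture models with arbitrary heterogeneity (Link, 2003).

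We show that dependence between frequency and amount removes this obstacle. Two recalls give only two moments of the consumption probability, but they give them at every value of $X$. Under the logistic link, the difference of the two moments is proportional to the derivative of the first. The resulting differential equation determines the whole model. Thus the NCI model with correlated effects is identified from two recalls by the independence of its regression residual, with no appeal to normality. A third recall also identifies the regression function and a nonclassical error distribution. We then quantify how accurately the distribution of usual intake can be estimated. To our knowledge these results are new.

Several ingredients have precedents. Working with the law of $X$ weighted by the consumption probability is the device of Camirand Lemyre et al. (2022), and recovering the error law from differences follows Delaigle et al. (2008). The identity $H'=H(1-H)$ is familiar from marginal effects in panel logit models with observed covariates (Davezies et al., 2021). Our moment condition, its necessity, and its removal by a further replicate parallel the results of Elbers and Ridder (1982), Ridder (1990) and Honoré (1993) for mixed proportional hazards. The first step in our treatment of three recalls is a version of the theorem of Hu and Schennach (2008).

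Section 2 describes the models, and Section 3 gives the inversion formulae and an estimator. The theorems are in Section 4. All proofs are in the Supplementary Material, which follows the text.

## 2 Model and data

We observe recalls $W_1,\ldots,W_J$ on each of $n$ independent individuals, and suppress the index of the individual. With probability $\pi_0<1$ an individual is a never-consumer, whose recalls and usual intake $T$ are zero.

A consumer has two independent real latent variables $X$ and $V$. Given these, the $W_j$ are independent and identically distributed, with
$$
\mathbb P(W_j>0\mid X,V)=P=H\{b(X)+V\},\qquad H(\eta)=1/(1+e^{-\eta}). \tag{2.1}
$$
Given also that $W_j>0$, the recall has a distribution $\Pi_X$ on $(0,\infty)$ with finite mean $A(X)$. The usual intake of a consumer is $T=E(W_j\mid X,V)=P\,A(X)$. Our target is $F_T(t)=\mathbb P(T\le t)$ in the whole population, so that $F_T(0)=\pi_0$. Throughout, $F$ denotes a distribution and $\phi$ a Fourier transform.

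**Model I.** Here $b(x)=\beta x$, and $\Pi_x$ is the distribution of $\mathfrak h^{-1}(x+U)$ for a known increasing bijection $\mathfrak h:(0,\infty)\to\mathbb R$. The error $U$ is symmetric and $\phi_U$ has no zeros. The unknown parameter is $\theta=(\pi_0,\beta,F_X,F_V,F_U)$.

With $V$ constant and $\pi_0=0$, this is the logistic model of Camirand Lemyre et al. (2022). With $X$, $V$ and $U$ normal and $\pi_0=0$, it is the NCI model on the scale $\mathfrak h$, without covariates. There $V$ is, up to a constant, the residual from regressing the frequency effect on the amount effect, and $\beta\neq0$ means that the effects are correlated.

**Model II.** We label $X$ so that $A(x)=x$. The support of $X$ in $(0,\infty)$ is an interval $\mathcal X$, and $b$ is an unknown continuous function on $\mathcal X$. The family $\Pi_x$ is unknown and complete. That is, the only finite signed measure $\nu\ll F_X$ with $\int\Pi_x\,\nu(dx)=0$ is $\nu=0$.

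Completeness allows heteroscedastic and skewed errors. It holds, for example, when the errors are additive on some unknown monotone scale and have a nonvanishing characteristic function.

## 3 Methodology

### 3.1 Basic calculations

Let $\mu=(1-\pi_0)F_X$, $G_k(\eta)=E\{H^k(\eta+V)\}$ and $G=G_1$. On the event that the first $k$ recalls are positive, $X$ has the subprobability distribution
$$
m_k(dx)=G_k\{b(x)\}\,\mu(dx). \tag{3.1}
$$
The $G_k$ are analytic for $|\Im\eta|<\pi$. Since $H'=H-H^2$, we have $G'=G-G_2$ and $G_2'=2(G_2-G_3)$. Hence $R=G'/G$ satisfies, on the real line,
$$
R=1-\frac{G_2}{G},\qquad R'=\frac{2G_3}{G}-(1-R)(2-R),\qquad \log G(\eta)=-\int_\eta^\infty R. \tag{3.2}
$$
The function $R$ is positive, real analytic and tends to zero at $+\infty$. It is integrable at $+\infty$ but not at $-\infty$.

Finally, $G$ is the distribution function of a logistic variable minus an independent copy of $V$. The logistic characteristic function has no zeros, so $G$ determines $F_V$.

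### 3.2 When $b$ is linear

In Model I let $I_j=\mathbb I(W_j>0)$, let $Y_j=\mathfrak h(W_j)$ when $I_j=1$, and let $p=E(I_1I_2)$. Then
$$
\begin{aligned}
\Phi_1(t)&\equiv E(I_1e^{itY_1})=\phi_U(t)\phi_{m_1}(t),\\
\Phi_2(t)&\equiv E(I_1I_2e^{itY_1})=\phi_U(t)\phi_{m_2}(t),\\
\Phi_3(t)&\equiv E\{I_1I_2e^{it(Y_1-Y_2)}\}=p\,\phi_U^2(t).
\end{aligned}\tag{3.3}
$$
Since $\phi_U>0$, these determine $F_U$, $m_1$ and $m_2$, and therefore $r(x)\equiv R(\beta x)=1-(dm_2/dm_1)(x)$. If $\beta>0$ and $Q(x)=\int_x^\infty r$, then (3.2) gives
$$
G(\beta x)=e^{-\beta Q(x)},\qquad \mu(dx)=e^{\beta Q(x)}\,m_1(dx). \tag{3.4}
$$
Only the scalar $\beta$ remains. It can be recovered from the total mass of $\mu$, or from the rate at which $r$ decays.

### 3.3 When $b$ is unknown

A third recall gives $m_3$. By (3.2), we then know both $R\circ b$ and $R'\circ b$. For smooth $b$ this yields $b'=(R\circ b)'/(R'\circ b)$ wherever the denominator is nonzero. Once $b$ is known, so are $R$, $G$ and $\mu$.

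### 3.4 An estimator

Take Model I with $\mathfrak h=\log$, so that $T=\kappa Pe^X$ with $\kappa=E(e^U)$. Put $\Phi_4=E(I_1I_2W_1/W_2)=p\kappa^2$ and $\Phi(\theta)=(\Phi_1,\Phi_2,\Phi_3,\Phi_4,p)$. Use the Hilbert norm
$$
\|\Phi\|^2=\sum_{j=1}^3\int\frac{|\Phi_j(t)|^2}{1+t^2}\,dt+\Phi_4^2+p^2 .
$$
Let $\widehat\Phi$ be the corresponding vector of sample means.

Given a parameter class $\Theta$, fix a sequence in $\Theta$ whose image is dense in $\Phi(\Theta)$. Let $\widehat\theta$ be its first member that minimises $\|\widehat\Phi-\Phi(\cdot)\|$ to within $n^{-1/2}$. We estimate $F_T$, $\beta$ and $\pi_0$ by their values $\widehat F_T$, $\widehat\beta$ and $\widehat\pi_0$ at $\widehat\theta$. Only two recalls are used, and the error distribution need not be known.

## 4 Theory

### 4.1 Cases considered in the theory

All our results use the logistic link and the independence of $X$ and $V$. We study identification in both models. We derive rates for Model I with $\mathfrak h=\log$ and $\beta>0$, the case where people who eat more of a food also eat it more often. The estimator depends on the class $\Theta$ and serves to establish what is attainable. We do not address its computation or adaptation to unknown smoothness.

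### 4.2 Identification

**Theorem 4.1.** *In Model I with $J=2$, suppose that $\beta\ne0$ and that the support of $X$ has a finite accumulation point. Assume that either (a) $\pi_0$ is known, or (b) $E(e^{-V})<\infty$. Then no other parameter of Model I satisfying the same condition, (a) or (b), gives the same distribution of $(W_1,W_2)$. In particular, $\pi_0$, $\beta$, $F_X$, $F_V$, $F_U$ and $F_T$ are identified.*

Under (a), $F_V$ is completely arbitrary. Condition (b) holds for normal $V$ and for bounded $V$. It rules out having so many very rare consumers that they can imitate never-consumers.

**Theorem 4.2.** *In Model II with $J=3$, suppose that $b$ is not constant. Then the distribution of $(W_1,W_2,W_3)$ determines $\pi_0$, $F_X$, $F_T$, and $\Pi_x$ for $F_X$-almost every $x$. It determines $b$ up to an additive constant and $F_V$ up to the opposite shift.*

The next result shows why the dependence, the alternative (a) or (b), and the third recall are needed.

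**Proposition 4.3.**

*(i) In either model, let $b$ be constant and let $V$ have at least $J+2$ support points. Then $F_V$ can be changed so that $F_T$ changes but the distribution of $J$ recalls does not.*

*(ii) If both (a) and (b) are dropped from Theorem 4.1, then $\beta$ and $\pi_0$ are not identified.*

*(iii) In Model II with $J=2$, every parameter with nonconstant $V$ gives the same distribution of the data as a parameter with $V=0$ and a strictly larger $\pi_0$.*

By (iii), a model with one random effect, an unknown $b$ and an unknown $\pi_0$ always fits two recalls perfectly. When a second effect is present, that fit overstates the proportion of never-consumers.

### 4.3 Rates of convergence

Let $f$ be the density of $\mu$. Fix constants $0<b_0\le b_1$, $B\ge2$, $q\ge2$ and $\alpha>0$.

**Assumption A**

(A1) $b_0\le\beta\le b_1$.

(A2) $\mathbb P(|V|>v)\le B\exp(-v^q/B)$ for all $v\ge0$.

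(A3) $B^{-1}\exp(-Bx^2)\le f(x)\le B\exp(-x^2/B)$ for all $x$.

(A4) $E(e^{2U})\le B$ and $\phi_U\ge\ell$, where either (OS) $\ell(t)=B^{-1}(1+|t|)^{-\alpha}$, or (SS) $\ell(t)=B^{-1}\exp(-Bt^2)$.

**Assumption B** (one of the following)

(B1) For some fixed $s>0$, $f$ and its first $\lceil s\rceil-1$ derivatives are bounded by $B$. The last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

(B2) For some fixed $d>0$, $f$ extends analytically to $|\Im z|<d$, and $|f(x+iy)|\le B\exp(-x^2/B)$ there.

No smoothness is imposed on $F_V$, which may be discrete. Case (OS) covers ordinary smooth errors such as the Laplace, and (SS) covers normal errors. For suitable $B$, (A3) and (B2) hold for any finite normal mixture and any $d$. The NCI model on the log scale with $\beta>0$ satisfies the assumptions with $q=2$, (SS) and (B2).

For a fixed $J\ge2$ and a class $\Theta$, let
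$$
\mathcal R_n=\inf_{\check F}\,\sup_{\theta\in\Theta}E_\theta\Big\{\sup_{t\ge0}|\check F(t)-F_T(t)|\Big\},
$$
where the infimum is over all estimators based on $J$ recalls.

**Theorem 4.4.** *Take Model I with $\mathfrak h=\log$. Let $\Theta$ be defined by Assumption A and one of (B1) and (B2), with $B$ sufficiently large given the other constants and $J$. The following hold for large $n$, with positive constants $c$ and $C$.*

*(i) Under (B1), $\mathcal R_n\asymp(\log n)^{-(s+1)}$ in case (OS), and $\mathcal R_n\asymp(\log n)^{-(s+1)/2}$ in case (SS).*

*(ii) Under (B2) and (OS), $\mathcal R_n\le Cn^{-c}$. If also $q>2$ and $d\ge\pi/(1+b_0)$, then for every $\delta>0$,*
$$
c\,n^{-1/2}\le\mathcal R_n\le C_\delta\,n^{-1/2+\delta}.
$$

*(iii) Under (B2) and (SS), $\exp(-C\sqrt{\log n})\le\mathcal R_n\le\exp(-c\sqrt{\log n})$.*

*The estimator $\widehat F_T$ attains all the upper bounds. The lower bounds hold even for estimating $F_T(t)$ at one fixed $t>0$.*

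*(iv) If $\Theta$ is defined by Assumption A alone, in case (OS), then $\sup_\Theta E(|\widehat\beta-\beta|+|\widehat\pi_0-\pi_0|)\le Cn^{-c}$. If $q>2$, any $c<1/2$ can be used.*

With $V$ constant, ordinary smooth errors and finite smoothness, Camirand Lemyre et al. (2022) obtained polynomial rates. Part (i) shows that no estimator retains them once $F_V$ is unknown. With normal errors, on the other hand, the rate in (i) is the usual one for deconvolving a distribution function (Fan, 1991), so the second effect does not change its order. We have not determined the best exponent in (ii) when $q=2$ or when the strip is narrow.

**Remark 4.5.** Even under the strongest conditions in (ii), $F_V$ cannot be estimated faster than $1/\log n$ in Wasserstein distance; see Section D.1. Nevertheless $F_T$ can be estimated at nearly the parametric rate. The reason is geometric. The level curves of $T$ in the $(v,x)$ plane extend analytically to $|\Im v|<\pi$, which is also the strip where the logistic kernel is analytic. The smoothness of $F_T$ as a functional of $F_V$ then offsets the logistic deconvolution.

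## Supplementary Material

A tilde marks quantities belonging to a second parameter value.

### A Proofs of the identification results

#### A.1 Proof of Theorem 4.1

Suppose that $\theta$ and $\tilde\theta$ give the same distribution of the data. By (3.3), they have the same $F_U$, $m_1$ and $m_2$. Hence $r=\tilde r$ almost everywhere for $m_1$, which is equivalent to $F_X$. By continuity they agree on the support of $X$, and by analyticity on $\mathbb R$.

The function $r$ is integrable only at $+\infty$ if $\beta>0$, only at $-\infty$ if $\beta<0$, and at neither if $\beta=0$. So $\tilde\beta$ has the sign of $\beta$. After reflecting the $x$ axis if necessary, both are positive, and (3.4) holds for both with the same $Q>0$.

Under (a), $\int e^{\beta Q}\,dm_1=1-\pi_0=\int e^{\tilde\beta Q}\,dm_1$, which forces $\beta=\tilde\beta$. Under (b), monotone convergence gives
$$
e^\eta G'(\eta)=E\{e^{-V}H^2(\eta+V)\}\to E(e^{-V})\in(0,\infty)\qquad(\eta\to\infty).
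$$
Therefore $\beta=-\lim_{x\to\infty}x^{-1}\log r(x)=\tilde\beta$.

In both cases (3.4) gives $G=\tilde G$ and $\mu=\tilde\mu$, so $\theta=\tilde\theta$. ∎

#### A.2 Proof of Theorem 4.2

*Step 1: recovering $\Pi_x$ and the $m_k$.* For bounded measurable $g$ with $g(0)=0$, write $\Pi g(x)=\int g\,d\Pi_x$. The data determine
$$
E\{g_1(W_1)g_2(W_2)g_3(W_3)\}=\int\Pi g_1\,\Pi g_2\,\Pi g_3\,dm_3. \tag{A.1}
$$
By completeness, the functions $\Pi g$ are dense in $L^2(m_3)$, and likewise for the second parameter. Taking $g_3=\mathbb I_{(0,\infty)}$ shows that $\Pi g\mapsto\tilde\Pi g$ extends to a unitary map $O:L^2(m_3)\to L^2(\tilde m_3)$ with $O1=1$.

By (A.1), $O(\Pi g\cdot\psi)=\tilde\Pi g\cdot O\psi$ when $\psi=\Pi g_2$, and hence for every $\psi\in L^2(m_3)$. By induction,
$$
\int\Pi g_1\cdots\Pi g_k\,dm_3=\int\tilde\Pi g_1\cdots\tilde\Pi g_k\,d\tilde m_3\qquad\text{for all }k.
$$
Bounded variables are determined in law by their mixed moments. Taking the $g_j$ to be indicators of intervals with rational endpoints, we see that $\Pi_x$ has the same law under $m_3$ as $\tilde\Pi_x$ has under $\tilde m_3$.

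Since $x$ is the mean of both $\Pi_x$ and $\tilde\Pi_x$, it follows that $m_3=\tilde m_3$ and $\Pi_x=\tilde\Pi_x$ almost everywhere. In particular, $F_X$ and $\tilde F_X$ are equivalent. The data also determine $\int\Pi_x\,m_k(dx)$ for $k=1,2$, so completeness gives $m_k=\tilde m_k$.

*Step 2: recovering $b$.* By (3.1), (3.2) and continuity,
$$
R\circ b=\tilde R\circ\tilde b,\qquad R'\circ b=\tilde R'\circ\tilde b\qquad\text{on }\mathcal X.
$$
Near a point where $R'\circ b\ne0$, we have $\tilde b=(\tilde R^{-1}\circ R)\circ b$ for a local inverse $\tilde R^{-1}$. The derivative of $\tilde R^{-1}\circ R$ equals one at every value of $b$ nearby, and those values form an interval or a point. So $\tilde b-b$ is constant on each of the countably many components of $\{R'\circ b\neq0\}$.

Elsewhere, $b$ and $\tilde b$ take values among the zeros of $R'$ and $\tilde R'$. These are countable, since $R$ and $\tilde R$ are analytic and not constant. Thus the continuous function $\tilde b-b$ has a countable range, and is constant.

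Absorb the constant into $\tilde V$. Then $R=\tilde R$ on the nondegenerate interval $b(\mathcal X)$, and hence on $\mathbb R$. Now (3.2) gives $G=\tilde G$, and (3.1) gives $\mu=\tilde\mu$. ∎

#### A.3 Proof of Proposition 4.3

(i) Here $P$ is independent of $X$, so the data depend on $F_V$ only through $E(P),\ldots,E(P^J)$. Let $\psi$ be the orthogonal polynomial of degree $J+1$ for the law of $P$. Reweight $F_V$ by $1+\epsilon\psi(P)$ for a small $\epsilon>0$. This changes the law of $P$ but not those moments.

Suppose that $F_T$ were unchanged. Since $E\{A(X)^{it}\}\ne0$ near $t=0$, the function $E(P^z)-\tilde E(P^z)$ would vanish on an interval of the imaginary axis. It is analytic for $\Re z>0$ and continuous up to that axis, so by the reflection principle it would vanish identically. This is a contradiction.

(ii) Take $\tilde\pi_0=0$ and $\tilde\beta=2$, and let $e^{-\tilde V}$ have density $2\sqrt\xi/\{\pi(1+\xi)^2\}$ on $\xi>0$. With $z=e^\eta$,
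$$
\tilde G(\eta)=\frac{4z}{\pi}\int_0^\infty\frac{u^2\,du}{(1+u^2)^2(z+u^2)}=\frac z{(1+\sqrt z)^2}=H^2(\eta/2).
$$
So $\tilde m_1=H^2\tilde\mu$ and, by (3.2), $\tilde m_2=H^3\tilde\mu$. The same two measures arise from $\beta=1$, $V=0$ and $\mu=H\tilde\mu$, for which $\pi_0>0$.

(iii) Take $\tilde V=0$, $H\circ\tilde b=(G_2/G)\circ b$ and $\tilde\mu=\{(G^2/G_2)\circ b\}\,\mu$. This preserves $m_1$ and $m_2$. Since $G^2<G_2$, it increases $\pi_0$. The mass of $\tilde\mu$ is the lower bound of Chao (1987), applied conditionally on $X$. ∎

### B Stability of the inversion

From now on, $c$ and $C$ are positive constants that may change from line to line. They depend on the class and on the fixed numbers $a,\delta,\vartheta,\tau,d'$ below, but not on $\theta$, $\tilde\theta$, $L$, $h$ or $n$. Write $\|\psi\|_a$ for the supremum of $|\psi|$ on $|\Im z|\le a$, and $\|\psi\|_\infty$ for its supremum on $\mathbb R$.

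#### B.1 Preliminaries

For $|\Im\eta|\le y_0<\pi$ we have $|1+e^\eta|\ge\cos(y_0/2)(1+|e^\eta|)$. With (A2), this gives
$$
|G(\eta)|\le Ce^{\Re\eta},\qquad|1-G(\eta)|\le Ce^{-\Re\eta}. \tag{B.1}
$$
If $|\Im\eta|\le\pi/4$, then $|\arg H(\eta+v)|\le\pi/4$ and $|H(\eta+v)|\ge H(\Re\eta+v)$. Hence, on that strip,
$$
|G(\eta)|\ge G(\Re\eta)/\sqrt2\ge c\min(1,e^{\Re\eta}),\qquad|R(\eta)|\le C. \tag{B.2}
$$
In particular, $R'$ is bounded on $\mathbb R$, and $\|r\|_{a_0}\le C$ for $a_0=\pi/(4b_1)$.

For $0<a\le a_0$ define
$$
D=D_a=\sum_{k=1}^2\int e^{-a|t|}\,|\phi_{m_k}(t)-\phi_{\tilde m_k}(t)|\,dt .
$$
Let $\psi$ be analytic and rapidly decreasing on $|\Im z|\le a$. Shifting the contour in its Fourier transform gives
$$
\Big|\int\psi\,d(m_k-\tilde m_k)\Big|\le D\sup_{|y|\le a}\int|\psi(x+iy)|\,dx. \tag{B.3}
$$

We also use Hadamard's three circles theorem, transported by the Joukowski map. For a segment $I$, let $\mathcal E_\varrho$ be the filled ellipse with foci at its endpoints whose semiaxes sum to $\varrho|I|/2$. If $\psi$ is analytic on $\mathcal E_\varrho$, then
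$$
\sup_{\mathcal E_{\varrho^\tau}}|\psi|\le\Big(\sup_I|\psi|\Big)^{1-\tau}\Big(\sup_{\mathcal E_\varrho}|\psi|\Big)^{\tau},\qquad0\le\tau\le1. \tag{B.4}
$$

#### B.2 The main inequality

**Proposition B.1.** *Assume (A1)–(A3). There is $\vartheta_0\in(0,1]$, equal to $1$ if $q>2$, with the following property. For every $\vartheta\in(0,\vartheta_0)$ and every sufficiently small $a>0$,*
$$
|\beta-\tilde\beta|+\|G-\tilde G\|_\infty\le CD^\vartheta, \tag{B.5}
$$
*and, for all $\psi$ bounded and analytic on $|\Im z|\le a$,*
$$
\Big|\int\psi\,d(\mu-\tilde\mu)\Big|\le C\|\psi\|_aD^\vartheta. \tag{B.6}
$$

*Proof.* The claims are trivial when $D$ is bounded away from zero, and the argument works with any upper bound in place of $D$. So assume that $D$ is positive and small, and put $\lambda=\log(1/D)$. Fix $\delta\in(0,1/8]$ and $a\le\delta a_0/2$.

*Step 1: the function $r$.* Let $\Delta=r-\tilde r$. From $m_1-m_2=rm_1$ and its analogue for $\tilde\theta$,
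$$
\int\psi\Delta\,d\tilde m_1=\int\psi(1-r)\,d(m_1-\tilde m_1)-\int\psi\,d(m_2-\tilde m_2).
$$
By (A3) and (B.2), the density of $\tilde m_1$ is at least $ce^{-\gamma x^2}$, where $\gamma=B+1$. Put $\Delta_*(z)=\Delta(z)e^{-(\gamma+1)z^2}$ and choose $\psi(z)=\Delta_*(z)e^{-z^2}$. The left side is then at least $c\|\Delta_*\|_{L^2}^2$. By (B.3) and the Cauchy–Schwarz inequality,
$$
\|\Delta_*\|_{L^2}^2\le CD\sup_{|y|\le a}\|\Delta_*(\cdot+iy)\|_{L^2}.
$$
The $L^2$ norms on the lines $\Im z=\pm a_0$ are bounded. So Plancherel's theorem and Hölder's inequality bound the supremum by $C\|\Delta_*\|_{L^2}^{1-\delta/2}$.

It follows that $\|\Delta_*\|_{L^2}^{1+\delta/2}\le CD$, and that the supremum is at most $CD^{1-\delta}$. The mean value property on discs of radius $a$ now gives
$$
|r(x)-\tilde r(x)|\le CD^{1-\delta}e^{(\gamma+1)x^2},\qquad x\in\mathbb R. \tag{B.7}
$$

*Step 2: the slope.* Let $L$ be large, and put $M=4L/b_0$ and
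$$
\epsilon_L=D^{1-\delta}e^{9(\gamma+1)M^2}+Be^{-L^q/B}.
$$
We will choose $L$ so that $\epsilon_L\le1$. Let $V_L$ be $V$ clipped to $[-L,L]$, with associated functions $G^L$ and $R^L$. By (A2) and (B.2), $|G-G^L|\le\epsilon_L$ on $\mathbb R$ and $|R-R^L|\le C\epsilon_L$ on $[0,\infty)$.

With $\xi=e^{-V_L}$, we have $R^L(\eta)=\sigma(e^{-\eta})$, where
$$
\sigma(w)=\frac{E\{\xi w/(1+\xi w)^2\}}{E\{1/(1+\xi w)\}}.
$$
On $|w|\le e^{-L}/4$, this function is analytic and bounded by one. Also $\sigma'(0)=E(\xi)\ge e^{-L}$, and Cauchy's estimate gives $|\sigma''|\le Ce^{2L}$ on the disc of half that radius. So for large $L$,
$$
|\sigma(w)-\sigma(w')|\ge e^{-L}|w-w'|/2\qquad\text{when }|w|,|w'|\le e^{-4L}. \tag{B.8}
$$
The same holds for $\tilde\sigma$.

The function $\sigma(e^{-\beta z})-\tilde\sigma(e^{-\tilde\beta z})$ is analytic and bounded by 2 for $\Re z\ge M/2$. By (B.7), its modulus is at most $C\epsilon_L$ on $I=[M,3M]$. Apply (B.4) with $\varrho=2$. The points $2M$ and $2M+2\pi i/\beta$ lie in $\mathcal E_{2^\tau}$ with $\tau=O(1/L)$. So for large $L$ the modulus is at most $C\epsilon_L^{1-\delta}$ at both points.

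The term $\sigma(e^{-\beta z})$ takes the same value at these two points. Therefore, with $w=e^{-2\tilde\beta M}$,
$$
|\tilde\sigma(we^{-2\pi i\tilde\beta/\beta})-\tilde\sigma(w)|\le C\epsilon_L^{1-\delta}.
$$
By symmetry we may assume that $\tilde\beta/\beta\in[b_0/b_1,1]$. By (B.8), the left side is at least $e^{-L}w\sin(\pi\tilde\beta/\beta)\ge ce^{-CL}(\beta-\tilde\beta)$. Hence
$$
|\beta-\tilde\beta|\le Ce^{CL}\epsilon_L^{1-\delta}. \tag{B.9}
$$

*Step 3: the function $G$.* By (B.7), (B.9) and the boundedness of $\tilde R'$, we have $|R-\tilde R|\le Ce^{CL}\epsilon_L^{1-\delta}$ on $[-3L,3L]$. Let $c_0=\tilde G(0)/G(0)$, which is bounded by (B.2). Integrating $(\log\tilde G-\log G)'=\tilde R-R$ from zero shows that
$$
\Gamma\equiv\tilde G^L-c_0G^L\quad\text{satisfies}\quad|\Gamma|\le Ce^{CL}\epsilon_L^{1-\delta}\quad\text{on }[-3L,3L].
$$

As a function of $w=e^{-\eta}$, $\Gamma$ is analytic and bounded on $|w|\le e^{-L}/4$, with value $1-c_0$ at $w=0$. Apply (B.4) with $I=[e^{-3L},e^{-2L}]$ and $\varrho=ce^L$, noting that $[0,e^{-2L}]\subset\mathcal E_3$. For large $L$, this bounds $|\Gamma(\eta)|$ for $\eta\ge2L$, and also $|1-c_0|$, by $Ce^{CL}\epsilon_L^{1-2\delta}$. The same argument in the variable $e^\eta$ covers $\eta\le-2L$. Together with (B.9),
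$$
|\beta-\tilde\beta|+\|G-\tilde G\|_\infty\le Ce^{CL}\epsilon_L^{1-2\delta}.
$$

If $q>2$, take $L=(B\lambda)^{1/q}$. Then $L^2=o(\lambda)$, and the bound is at most $CD^{1-4\delta}$, where $\delta$ is arbitrarily small. If $q=2$, take $\delta=1/8$ and $L=c_1\sqrt\lambda$, with $c_1$ chosen so that $9(\gamma+1)M^2=\lambda/2$. The bound is then at most $CD^{\vartheta_0}$ for some $\vartheta_0>0$ not depending on $a$. This proves (B.5).

*Step 4: the measure $\mu$.* Put $g(x)=G(\beta x)$ and $\tilde g(x)=\tilde G(\tilde\beta x)$. Then
$$
\mu-\tilde\mu=(m_1-\tilde m_1)/g+(\tilde g/g-1)\tilde\mu .
$$
By (B.2), $|1/g(x+iy)|\le Ce^{b_1|x|}$ for $|y|\le a_0$. By (B.5), $|g-\tilde g|\le C(1+|x|)D^\vartheta$ on $\mathbb R$. So by (A3), the second measure on the right has total variation at most $CD^\vartheta$.

Let $\chi$ be the convolution of $\mathbb I_{[-N,N]}$ with the standard normal density. It is entire, and $|\chi(x+iy)|\le e^{y^2/2}\chi(x)$. For $N=C\sqrt\lambda$ with $C$ large, (A3) gives $\int(1-\chi)\,d(\mu+\tilde\mu)\le CD$. Applying (B.3) to $\psi\chi/g$, we obtain
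$$
\Big|\int\psi\,d(\mu-\tilde\mu)\Big|\le C\|\psi\|_a\,(D+De^{b_1N}+D^\vartheta).
$$
Since $N=o(\lambda)$ and $\vartheta<1$, this proves (B.6). ∎

#### B.3 Functionals of $F_V$

**Lemma B.2.** *Assume (A2). If $0<d'<\pi$, $0<\tau<d'/\pi$, and $\Psi$ is bounded and analytic on $|\Im v|\le d'$, then*
$$
\Big|\int\Psi\,d(F_V-\tilde F_V)\Big|\le C\|\Psi\|_{d'}\|G-\tilde G\|_\infty^\tau .
$$

*Proof.* Let $k_v(u)=(1-e^{u-v})^{-1}-(1-e^u)^{-1}$. The residue theorem on the strip gives
$$
\Psi(0)-\Psi(v)=\frac1{2\pi i}\oint\Psi(u)k_v(u)\,du .
$$
On the line $\Im u=\pm d'$, we have $k_v(u)=H(v-u\pm i\pi)-H(-u\pm i\pi)$. The integral of $|k_v|$ along that line is therefore at most $C|v|$, and Fubini's theorem applies. It bounds the left side of the lemma by
$$
\|\Psi\|_{d'}\sum_\pm\int\big|(G-\tilde G)\{x\pm i(\pi-d')\}\big|\,dx .
$$
For $y_0\in(\pi-d',\pi)$, the three lines theorem bounds the integrand by $C\|G-\tilde G\|_\infty^{1-(\pi-d')/y_0}$. By (B.1), it is also at most $Ce^{-|x|}$. Take $y_0$ close to $\pi$, form a weighted geometric mean of the two bounds, and integrate. ∎

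#### B.4 The level curves of usual intake

For $\beta>0$, let $\zeta_\beta(y,v)$ be the unique solution $x$ of $x+\log H(\beta x+v)=y$.

**Lemma B.3.** *We have $\zeta_\beta(y,v)=y+Z(\beta y+v)$, where $Z$ is real on $\mathbb R$, is analytic for $|\Im u|<\pi$, and satisfies $|\Im Z(u)|\le|\Im u|/(1+\beta)$. Each derivative of $Z$ is bounded on $\mathbb R$, uniformly in $\beta$.*

The function $e^Z$ is related to the Fuss–Catalan generating functions, whose mapping properties were studied by Liu and Pego (2016). We give a direct proof.

*Proof.* Substitution shows that $Z(u)>0$ solves $\Omega(Z)=-u$, where $\Omega(z)=\beta z+\log(e^z-1)$.

Let $\mathcal D=\{0<\Im z<\pi\}$. On $\mathcal D$ we have $\arg(e^z-1)>\Im z$, so $\Im\Omega(z)>(1+\beta)\Im z$. The derivative $\Omega'(z)=\beta+(1-e^{-z})^{-1}$ has negative imaginary part there. Since $\mathcal D$ is convex, $\Omega$ is injective on it.

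The boundary values of $\Im\Omega$ are $0$ on the positive axis, $\pi$ on the negative axis, and $(1+\beta)\pi$ on $\Im z=\pi$. Also $|\Omega|\to\infty$ as $z\to0$ or $\Re z\to\pm\infty$. Thus $\Omega(\mathcal D)\cap\mathcal D$ is open and closed in $\mathcal D$. It is nonempty because $\Omega'>0$ on the positive axis, so it equals $\mathcal D$.

By injectivity, the inverse on $\mathcal D$ continues the real inverse. Reflection completes the extension. Finally, a bound on the imaginary part of an analytic function in a strip bounds each of its derivatives on the central line. ∎

### C Proof of the upper bounds in Theorem 4.4

#### C.1 From $D$ to $F_T$

Let $S(x)=\mu(x,\infty)$ and $\Psi_y(v)=S\{\zeta_\beta(y,v)\}$. For $t>0$,
$$
1-F_T(t)=\int\Psi_y\,dF_V,\qquad y=\log(t/\kappa).
$$
Implicit differentiation gives $|\partial\zeta/\partial y|\le1$ and $|\partial\zeta/\partial\beta|\le|\zeta|$. Moreover $(1+|x|)f(x)$ is bounded, and $\kappa\ge1$. Therefore
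$$
\|F_T-\tilde F_T\|_\infty\le\|S-\tilde S\|_\infty+\sup_y\Big|\int\Psi_y\,d(F_V-\tilde F_V)\Big|+C|\beta-\tilde\beta|+C|\kappa-\tilde\kappa|. \tag{C.1}
$$
The point $t=0$ is included by right continuity. We may again assume that $D$ is small.

Let $K$ be a symmetric kernel whose Fourier transform is smooth, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Put $K_h=K(\cdot/h)/h$. Two integrations by parts give $|K(x+iy)|\le Ce^{2|y|}/(1+x^2)$. Hence $\|\psi*K_h\|_a\le Ce^{2a/h}\|\psi\|_\infty$ for bounded $\psi$. Applying (B.6) to $\mathbb I_{(x,\infty)}*K_h$ yields
$$
\|(S-\tilde S)*K_h\|_\infty\le Ce^{2a/h}D^\vartheta. \tag{C.2}
$$

*Under (B1).* The functions $S$, $\tilde S$ and, by Lemma B.3, $\Psi_y$ lie in a fixed Hölder ball of order $s+1$. Convolution with $K_h$ changes each of them by at most $Ch^{s+1}$. Apply (C.2), and apply Lemma B.2 to $\Psi_y*K_h$ with $d'=\pi/2$ and $\tau=1/3$. The first three terms of (C.1) then sum to at most $Ch^{s+1}+Ce^{C/h}D^{\vartheta/3}$. Taking $1/h=c\log(1/D)$ gives
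$$
\|F_T-\tilde F_T\|_\infty\le C\{\log(1/D)\}^{-(s+1)}+C|\kappa-\tilde\kappa|. \tag{C.3}
$$

*Under (B2).* Here $|\phi_f(t)|\le Ce^{-d|t|}$, so Fourier inversion gives $\|S-S*K_h\|_\infty\le Ce^{-d/(2h)}$, and likewise for $\tilde S$. With $1/h=(2/d)\log(1/D)$, (C.2) yields $\|S-\tilde S\|_\infty\le CD^{\vartheta-4a/d}$.

Next, $S$ is analytic and bounded by $1+Bd$ on $|\Im z|<d$. By Lemma B.3, the same bound holds for $\Psi_y$ on $|\Im v|\le d'$, for every $d'<\min\{\pi,(1+b_0)d\}$. Lemma B.2 then bounds the second term of (C.1) by $CD^{\vartheta\tau}$. For small $a$, we conclude that
$$
\|F_T-\tilde F_T\|_\infty\le CD^{c_2}+C|\kappa-\tilde\kappa| \tag{C.4}
$$
for some $c_2\in(0,1)$. If $q>2$ and $d\ge\pi/(1+b_0)$, then $\vartheta$ and $\tau$ can be taken arbitrarily close to one, and so can $c_2$.

#### C.2 From the data to $D$

Take $\tilde\theta=\widehat\theta$ and put $\epsilon=\|\Phi(\theta)-\Phi(\tilde\theta)\|$. By construction, $\epsilon\le2\|\widehat\Phi-\Phi(\theta)\|+n^{-1/2}$. Since $E\{I_1I_2(W_1/W_2)^2\}\le B^2$, we get $E(\epsilon^2)\le C/n$.

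On $\Theta$, $p$ is bounded away from zero. Hence $|\kappa-\tilde\kappa|\le C\epsilon$, and (3.3) gives
$$
|\phi_{m_k}(t)-\phi_{\tilde m_k}(t)|\le\frac C{\ell^2(t)}\Big\{|p-\tilde p|+\sum_{j=1}^3|\Phi_j(t)-\tilde\Phi_j(t)|\Big\}.
$$
In case (OS), the Cauchy–Schwarz inequality yields $D\le C\epsilon$. In case (SS), splitting the integral at $|t|=\Lambda$ gives $D\le C\epsilon e^{2B\Lambda^2}+Ce^{-a\Lambda}$. For $\epsilon<1$, the choice $\Lambda^2=\log(1/\epsilon)/(4B)$ gives $D\le C\exp\{-c\sqrt{\log(1/\epsilon)}\}$.

The upper bounds in (ii) follow from (C.4) and Jensen's inequality. Part (iv) follows in the same way from (B.5), and from (B.6) with $\psi=1$. For (i) and (iii), use (C.3) and (C.4) on the event $\{\epsilon\le n^{-1/4}\}$. Its complement has probability at most $Cn^{-1/2}$, and the loss is at most one. ∎

### D Proof of the lower bounds in Theorem 4.4

We use Le Cam's two point bound. If the laws of the sample under two parameters are at total variation distance at most $1/2$, then the maximal risk is at least one eighth of the difference between the two targets.

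Fix $t>0$ and $\beta=b_0$. Let $f_0$ be half the standard normal density, with tail integral $S_0$. For the error distribution in use, write $\zeta(v)=\zeta_\beta\{\log(t/\kappa),v\}$. This is a smooth decreasing function with nonzero derivative.

#### D.1 Finite smoothness, case (OS)

Fix any admissible error distribution. We match moments of $V$, in the manner of Lepski et al. (1999). Let $v_j=\cos(j\pi/k)$ for $0\le j\le k$, with weights $w_j=1/k$, halved at $j=0$ and $j=k$. Then $\sum_j(-1)^jw_j\psi(v_j)=0$ for every polynomial $\psi$ of degree less than $k$. Let $F_V^\pm$ put mass $w_j\{1\pm(-1)^j\}$ at $v_j$.

Given $X=x$, the law of the recalls depends on $V=v$ only through the functions $\{H^l(1-H)^{J-l}\}(\beta x+v)$. These are analytic and bounded by one for $|\Im v|\le\pi/2$. By Bernstein's approximation theorem, each is within $C2^{-k}$ of a polynomial of degree less than $k$ on $[-1,1]$. So for any common $f$, the two laws of one individual's data are at total variation distance at most $C2^{-k}$. With $k=\lceil2\log_2n\rceil$, the distance for the sample tends to zero.

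Let $\chi\ge0$ be smooth, not identically zero, and compactly supported in $(-1,1)$. Define $f=-S'$, where $S=S_0$ outside $\zeta([-1,1])$ and
$$
S\{\zeta(v)\}=S_0\{\zeta(v)\}+\iota\,c\,k^{-(s+1)}\chi(v)\cos(k\arccos v),\qquad\iota\in\{-1,1\}.
$$
The perturbation of $f$ has fixed compact support and integral zero, and its $l$th derivative is $O(ck^{l-s})$. So (A3) and (B1) hold for small $c$. The two values of $F_T(t)$ differ by
$$
2\Big|\sum_j(-1)^jw_jS_0\{\zeta(v_j)\}+\iota\,c\,k^{-(s+1)}\sum_jw_j\chi(v_j)\Big|.
$$
The last sum has a positive limit. Choosing $\iota$ so that the two terms do not have opposite signs gives a difference of order at least $(\log n)^{-(s+1)}$.

For Remark 4.5, use $f=f_0$ instead. A fixed fraction of the mass of $F_V^+$ lies at distance at least $c/k$ from the support of $F_V^-$. Their Wasserstein distance is therefore at least $c/\log n$.

#### D.2 Case (SS)

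Let $U$ be standard normal with density $\varphi$, let $V=0$, and put $x_0=\zeta(0)$. Take
$$
f_\pm(x)=f_0(x)\pm\epsilon\,w(x)\sin\{\omega(x-x_0)\},\qquad w(x)=(1+e^{\beta x})^Je^{-x^2}.
$$
Here $\epsilon=\omega^{-s}$ under (B1), and $\epsilon=e^{-(d+1)\omega}$ under (B2). For large $\omega$ we have $f_0/2\le f_\pm\le3f_0/2$, and both parameters lie in $\Theta$ when $B$ is large. Integrating by parts, the two values of $F_T(t)$ differ by $2\epsilon\{w(x_0)/\omega+O(\omega^{-2})\}$.

Consider a pattern with $l\ge1$ positive recalls. The two subdensities of their logarithms differ by
$$
2\epsilon\int e^{l\beta x-x^2}\sin\{\omega(x-x_0)\}\prod_{j=1}^l\varphi(y_j-x)\,dx .
$$
Without the sine, the integrand is a multiple of a normal density in $x$ with variance $1/(l+2)$. The sine therefore reduces the modulus of the integral by a factor of at least $\exp\{\omega^2/(2J+4)\}$.

Integrate over the $y_j$ and sum over patterns. The change in the probability of the all-zero pattern is minus the sum of the other changes. So the total variation distance for one individual is at most $C\exp\{-\omega^2/(2J+4)\}$. Taking $\omega^2=(4J+8)\log n$ gives the remaining lower bound in (i) and the lower bound in (iii).

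#### D.3 The parametric bound

Take $V=0$, and compare $f_0$ with $(1-cn^{-1/2})f_0$. The two models differ only in the probability of being a consumer. Even if consumer status were observed, the total variation distance for the sample would be at most $1/2$ for small $c$. The two values of $F_T(t)$ differ by a positive multiple of $n^{-1/2}$. This proves the lower bound in (ii). ∎
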